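\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[colorlinks,linkcolor=blue,citecolor=black,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\FGA}{\mathrm{FGA}_R}

\title{A Short Convergence Proof for\\ Accelerated Decentralized Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{0.5em}
\maketitle

\begin{abstract}
In decentralized stochastic optimization, $n$ nodes minimize the average of their objectives using noisy gradients and messages between neighbors. For strongly convex problems with condition number $\kappa$, gradient variance $\sigma^2$ and spectral gap $1-\beta$, Sun and Yuan showed that \emph{Multi-Gossip Accelerated DSGD} (MG-ADSGD) reaches accuracy $\epsilon$ in
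\[
\widetilde{\mathcal O}\!\left(\frac{\sigma^2}{\mu n\epsilon}\log\frac1\epsilon+\sqrt{\frac{\kappa}{1-\beta}}\log\frac1\epsilon\right)
\]
communication rounds, where the hidden logarithms do not involve $\epsilon$. We give a short proof of this theorem for the same algorithm, assumptions and parameters. We shift the local objectives so that they share a minimizer. The usual descent inequality then contains a negative term that cancels, within the same iteration, the disagreement created by the local gradients. One explicit potential therefore contracts at every step, and the gradients never have to be bounded. The only result we quote is the textbook characterization of smooth convex functions.
\end{abstract}

\section{Introduction}

When training data are spread over a network without a central server, the running time of an optimization method is largely set by its number of communication rounds. For $L$-smooth and $\mu$-strongly convex objectives, this number depends on the \emph{condition number} $\kappa=L/\mu$ and on the \emph{spectral gap} $1-\beta$ of the mixing matrix. With exact gradients, its optimal order is $\sqrt{\kappa/(1-\beta)}\log(1/\epsilon)$~\cite{scaman}.

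Sun and Yuan~\cite{sunyuan} obtained both square roots with stochastic gradients. Their method, MG-ADSGD, follows each update of a Nesterov-type scheme by $R$ rounds of accelerated gossip. The depth $R$ does not depend on $\epsilon$, so the consensus error cannot be dismissed as negligible. The analysis has to close a feedback loop: disagreement perturbs the averaged iterate, the iterate determines the local gradients, and the local gradients create new disagreement.

The proof in~\cite{sunyuan} estimates each link of this loop. It derives a descent recursion and a consensus recursion, and it bounds the local gradients by comparing gradients at three points. This comparison introduces a further error, which is offset by a Bregman divergence. The two recursions are then merged with a multiplier that must satisfy three inequalities.

In this paper, we replace the loop by a cancellation. Place the minimizer at the origin and set
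\begin{equation}\label{eq:shift}
h_i(x)=f_i(x)-f_i(0)-\langle\nabla f_i(0),x\rangle-\frac\mu2|x|^2 .
\end{equation}
These functions are smooth and convex, and all of them are minimized at $0$. MG-ADSGD is driven by the matrix $P$ of their gradients and by a perturbation that collects noise and heterogeneity. Co-coercivity at the common minimizer puts a \emph{negative} multiple of $\|P\|^2$ into the descent inequality. Imperfect gossip costs a smaller positive multiple of the same quantity. Thus $P$ drops out, and its size is never needed. Table~\ref{tab:compare} compares the two arguments.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs. The notation is that of Section~\ref{sec:algorithm}.}
\label{tab:compare}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{>{\raggedright\arraybackslash}p{3.2cm}>{\raggedright\arraybackslash}p{7cm}>{\raggedright\arraybackslash}p{4.4cm}}
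\toprule
\textbf{Ingredient} & \textbf{Sun and Yuan~\cite{sunyuan}} & \textbf{This paper}\\
\midrule
Bound on local gradients & through $f(\bar x)-f^\star$, $|\bar x-\bar y|^2$ and $\|\Pi Y\|^2$ & not needed\\
Control of $|\bar x-\bar y|^2$ & lower bound on a Bregman divergence & not needed\\
Consensus error & two squared recursions, with weights depending on the gossip accuracy & triangle inequality\\
Closing the argument & coupled system and a constrained multiplier & sum of three relations\\
Gossip estimate & used without proof & proved\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item We prove the main theorem of~\cite{sunyuan}, with the stepsize and gossip depth prescribed there, from a single one-step inequality (Lemma~\ref{lem:contraction}). The rest of the proof is an elementary gossip estimate and the substitution of the stepsize.
\item The same inequality applies to decreasing stepsizes, for which it removes the factor $\log(1/\epsilon)$ from the stochastic term (Remark~\ref{rem:decreasing}).
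\end{itemize}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. A matrix $V\in\mathbb R^{n\times d}$ has rows $v_i$, average $\bar v=\frac1n\sum_iv_i$ and \emph{normalized} Frobenius norm $\|V\|=(\frac1n\sum_i|v_i|^2)^{1/2}$. We set $J=\frac1n\one\one^\top$ and $\Pi=I-J$, so that $\frac1n\sum_i|x-v_i|^2=|x-\bar v|^2+\|\Pi V\|^2$ for all $x\in\mathbb R^d$. Logarithms are natural.

\section{Related Work}

\textbf{Accelerated decentralized methods.}
The deterministic lower bound and a matching dual method are due to~\cite{scaman}. Optimal or nearly optimal primal methods followed in~\cite{kovalev,lilin,ye}. In the stochastic setting, \cite{rogozin} accelerates both optimization and gossip, with a gossip depth and a batch size that grow as $\epsilon\to0$. The non-accelerated method of~\cite{yuan} ties the batch size to the gossip depth. The closest work is~\cite{sunyuan}, to which the algorithm and the theorem below belong; a version of them also appears in~\cite{reasflow}. Concurrently with~\cite{sunyuan}, \cite{kluger} obtained nearly optimal rates for a different, delayed method, treating strongly convex problems by restarts. That analysis tracks the feedback between disagreement and gradient bias.

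\vspace{2mm}
\textbf{Proof techniques.}
Our tools have all been used before. The descent computation is the standard one for accelerated methods~\cite{tseng,lan}. Its application to network averages goes back to~\cite{jakovetic}, and the first two terms of our potential are those of~\cite{lilin}. The functions~\eqref{eq:shift} are the shifted objectives of~\cite{zhou}, where they are combined with co-coercivity to design centralized methods. Bregman divergences at the optimum are also central to the primal--dual analysis of~\cite{kovalev}, and \cite{koloskova} measures heterogeneity only at the optimum. Our contribution is the observation that, after this shift, co-coercivity pays directly for the gossip error of MG-ADSGD.

\section{Problem Setup}

The $n$ nodes seek the minimizer $x^\star$ of
\[
f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\E_{\xi_i\sim\mathcal D_i}[F_i(x;\xi_i)],\qquad x\in\mathbb R^d .
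\]
They start from a common point $x^{(0)}$. We write $f^\star=f(x^\star)$ and
\[
\Delta_x=|x^{(0)}-x^\star|^2,\qquad \Delta_f^\star=f^\star-\frac1n\sum_{i=1}^n\min_xf_i(x).
\]
The assumptions are those of~\cite{sunyuan}. As usual, all samples are drawn independently.

\begin{assumption}[$L$-smoothness]\label{ass:smooth}
Every $f_i$ has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[$\mu$-strong convexity]\label{ass:convex}
Every $f_i-\frac\mu2|\cdot|^2$ is convex, where $\mu>0$.
\end{assumption}

\begin{assumption}[Gradient noise]\label{ass:noise}
For all $i$ and $x$, the vector $\nabla F_i(x;\xi_i)$ has mean $\nabla f_i(x)$ and satisfies $\E|\nabla F_i(x;\xi_i)-\nabla f_i(x)|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Communication matrix]\label{ass:mixing}
A communication round multiplies by a symmetric doubly stochastic matrix $W$ with $\|W-J\|_2\le\beta<1$.
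\end{assumption}

\section{MG-ADSGD Algorithm}
\label{sec:algorithm}

This section recalls the gossip routine and the method of~\cite{sunyuan}.

\subsection{Fast Gossip Average Protocol}

Given $V\in\mathbb R^{n\times d}$, the accelerated gossip of Liu and Morse~\cite{liumorse} returns $\FGA(V)=V^{(R)}$, where
\begin{equation}\label{eq:fga}
V^{(-1)}=V^{(0)}=V,\qquad V^{(r+1)}=(1+\eta)WV^{(r)}-\eta V^{(r-1)},\qquad
\eta=\frac{1-\sqrt{1-\beta^2}}{1+\sqrt{1-\beta^2}} .
\end{equation}
This is the standard value of $\eta$, which \cite{sunyuan} leaves implicit. The output is $MV$ for a polynomial $M$ in $W$. The matrix $M$ is symmetric and $M\one=\one$. Hence gossip preserves averages, and
\begin{equation}\label{eq:rho}
\|\Pi MV\|\le\rho\|\Pi V\|,\qquad\text{where }\rho=\|M-J\|_2 .
\end{equation}

\subsection{Multi-Gossip Accelerated DSGD}

All rows of $X^{(0)}$ and $Z^{(0)}$ equal $x^{(0)}$. An iteration maps $(X,Z)=(X^{(k)},Z^{(k)})$ to $(X^+,Z^+)=(X^{(k+1)},Z^{(k+1)})$ by
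\begin{equation}\label{eq:alg}
Y=(1-\theta)X+\theta Z,\qquad
Z^+=M\,\frac{\frac\theta\gamma Z+\mu Y-G}{\frac\theta\gamma+\mu},\qquad
X^+=M\bigl((1-\theta)X+\theta Z^+\bigr).
\end{equation}
Here $\gamma$ is the stepsize, $\theta=\sqrt{\mu\gamma}/2$, and the row $g_i$ of $G$ is the mean of $R$ fresh stochastic gradients of $f_i$ at $y_i$. Following~\cite{sunyuan}, we charge $T=KR$ rounds for $K$ iterations. Counting the two gossip calls separately doubles this number.

We use the stepsize of~\cite{sunyuan},
\begin{equation}\label{eq:gamma}
\gamma=\min\left\{\frac1{3L},\ \frac{16\log^2A}{\mu K^2}\right\},\qquad A=\frac{nT\mu L\Delta_x}{\sigma^2},
\end{equation}
and allow any integer depth
\begin{equation}\label{eq:R}
R\ge\frac{\log\Lambda}{\sqrt{1-\beta}},\qquad
\Lambda=\max\left\{\frac1{1-\beta},\ n,\ 600\kappa,\ \frac{nL\Delta_f^\star}{\sigma^2}\right\}.
\end{equation}
This includes the depth chosen in~\cite{sunyuan}, which can be written as
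\begin{equation}\label{eq:Rsource}
R=\left\lceil\frac1{\sqrt{1-\beta}}\log\max\left\{\frac1{1-\beta},\ 2\sqrt2\,n,\ \frac{9214\kappa}{15},\ \frac{nL\Delta_f^\star}{\sigma^2},\ \sqrt{\frac{1536}5},\ \frac{18432\sqrt\kappa}{15n}\right\}\right\rceil .
\end{equation}

\section{Convergence Analysis}

Let $T_\star(\epsilon)$ be the least budget $T=KR$, $K\ge0$, for which $\E f(\bar x^{(K)})-f^\star\le\epsilon$. The following statement contains \cite[Theorem~5.1]{sunyuan}. Its proof is in the appendix.

\begin{theorem}[Communication complexity of MG-ADSGD]\label{thm:main}
Let Assumptions~\ref{ass:smooth}--\ref{ass:mixing} hold with $\sigma>0$, and let $\epsilon\in(0,L\Delta_x)$. With the parameters~\eqref{eq:gamma} and~\eqref{eq:R}, MG-ADSGD satisfies
\begin{equation}\label{eq:main}
T_\star(\epsilon)\le C\left(\frac{\sigma^2}{\mu n\epsilon}+R\sqrt\kappa\right)\log\frac{L\Delta_x}\epsilon
\end{equation}
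for an absolute constant $C$. In particular, the depth~\eqref{eq:Rsource} gives
\[
T_\star(\epsilon)=\widetilde{\mathcal O}\!\left(\frac{\sigma^2}{\mu n\epsilon}\log\frac{L\Delta_x}\epsilon+\sqrt{\frac{L/\mu}{1-\beta}}\,\log\frac{L\Delta_x}\epsilon\right),
\]
where the only hidden logarithm is the one in~\eqref{eq:Rsource}, which does not depend on $\epsilon$.
\end{theorem}

\begin{remark}[Small noise]
Both~\eqref{eq:R} and~\eqref{eq:Rsource} contain the ratio $nL\Delta_f^\star/\sigma^2$. When $\Delta_f^\star>0$, the hidden logarithm therefore grows as $\sigma\to0$. Like the theorem of~\cite{sunyuan}, Theorem~\ref{thm:main} is a statement about $\sigma>0$.
\end{remark}

\begin{remark}[The gossip estimate]
The proof in~\cite{sunyuan} uses $\rho\le\sqrt2(1-\sqrt{1-\beta})^R$. This can fail for~\eqref{eq:fga}. Indeed, for $n\ge2$ and $W=\beta I+(1-\beta)J$, solving the recursion gives $\rho=(1+R(1-\sqrt\eta))\eta^{R/2}$, whose ratio to $(1-\sqrt{1-\beta})^R$ tends to $R+1$ as $\beta\to0$. We therefore prove the estimate we need (Lemma~\ref{lem:gossip}). It shows that the depth~\eqref{eq:Rsource} is still sufficient.
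\end{remark}

\begin{remark}[Decreasing stepsizes]\label{rem:decreasing}
A constant stepsize followed by decreasing ones, as in the centralized analyses~\cite{laborde,stich}, removes the logarithm from the stochastic term. Run $2K$ iterations of~\eqref{eq:alg} with a depth satisfying~\eqref{eq:R}, and in iteration $k$ use
\[
\theta_k=\Bigl(\sqrt{12\kappa}+\tfrac12\max\{k-K,0\}\Bigr)^{-1},\qquad\gamma_k=4\theta_k^2/\mu .
\]
Then $\mathcal O\bigl(\frac{\sigma^2}{\mu n\epsilon}+R\sqrt\kappa\log\frac{L\Delta_x}\epsilon\bigr)$ rounds suffice. This is proved at the end of the appendix and is not used for Theorem~\ref{thm:main}.
\end{remark}

\section{Conclusion}

We derived the communication complexity of MG-ADSGD from a one-step inequality for an explicit potential. Once the local objectives are shifted to a common minimizer, heterogeneity becomes a perturbation with zero network average, and co-coercivity cancels the gradient part of the gossip error. The inequality uses only that gossip preserves averages and contracts disagreement, so it applies equally to other averaging routines with these two properties.

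\appendix
\section{Appendix}

The iteration~\eqref{eq:alg} commutes with translations because $M\one=\one$. We therefore assume throughout that $x^\star=0$ and, after subtracting $f^\star$ from every $f_i$, that $f^\star=0$.

We quote one fact \cite[Theorem~2.1.5]{nesterov}. A differentiable function $\varphi$ on $\mathbb R^d$ is convex and $L$-smooth if and only if the middle expression below lies in $[0,\frac L2|x-y|^2]$ for all $x,y$, and in that case
\begin{equation}\label{eq:coco}
\frac1{2L}|\nabla\varphi(x)-\nabla\varphi(y)|^2\le\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\le\frac L2|x-y|^2 .
\end{equation}
Passing from $f_i$ to the convex function $h_i$ of~\eqref{eq:shift} only decreases the middle expression, so~\eqref{eq:coco} holds for both. Moreover,
\[
h_i(0)=0,\qquad\nabla h_i(0)=0,\qquad h:=\frac1n\sum_{i=1}^nh_i=f-\frac\mu2|\cdot|^2 .
\]
The potential of a state $(X,Z)$ is
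\[
\Phi=f(\bar x)+\frac{\mu(1+4\theta)}8|\bar z|^2+LD^2,\qquad\text{where }D=\|\Pi X\|+\theta\|\Pi Z\| .
\]

\begin{lemma}[\textsc{Contraction lemma}]\label{lem:contraction}
Let Assumptions~\ref{ass:smooth}--\ref{ass:mixing} hold, and let $0<\gamma\le1/(3L)$ and $\rho^2\le1/(60\sqrt\kappa)$. From any fixed state $(X,Z)$, one iteration of~\eqref{eq:alg} gives
\[
\E\,\Phi^+\le(1-\theta)\Phi+\gamma\left[\frac{\sigma^2}{nR}+4\rho^2\left(\frac{\sigma^2}R+2L\Delta_f^\star\right)\right].
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
Write $G-\mu Y=P+N$, where $P$ and $N$ have rows
\[
p_i=\nabla h_i(y_i),\qquad\nu_i=g_i-\nabla f_i(y_i)+\nabla f_i(0).
\]
Since $\mu\gamma=4\theta^2$, the update of $Z$ reads
\begin{equation}\label{eq:Z}
(1+4\theta)Z^+=M\Bigl(Z-\frac\gamma\theta(P+N)\Bigr).
\end{equation}
The vectors $\nabla f_i(0)$ sum to zero, and $|\nabla f_i(0)|^2\le2L(f_i(0)-\min f_i)$ by~\eqref{eq:coco}. Assumption~\ref{ass:noise} thus gives
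\begin{equation}\label{eq:N}
\E\bar\nu=0,\qquad\E|\bar\nu|^2\le\frac{\sigma^2}{nR},\qquad\E\|N\|^2\le\frac{\sigma^2}R+2L\Delta_f^\star .
\end{equation}
We treat the three terms of $\Phi^+$ in turn, for each realization of the samples.

\emph{Function value.} Let $\ell(x)=\frac1n\sum_i\bigl(h_i(y_i)+\langle p_i,x-y_i\rangle\bigr)$. Averaging~\eqref{eq:coco} over the $h_i$, and using $\|\Pi Y\|\le D$, gives
\[
\ell(x)\le h(x)\le\ell(x)+\frac L2|x-\bar y|^2+\frac L2D^2,
\qquad
\ell(0)\le-\frac1{2L}\|P\|^2 .
\]
The last inequality is where the common minimizer is used. Since $\ell$ is affine and $\bar x^+=(1-\theta)\bar x+\theta\bar z^+$,
\[
\ell(\bar x^+)=(1-\theta)\ell(\bar x)+\theta\ell(0)+\theta\langle\bar p,\bar z^+\rangle,
\qquad
|\bar x^+|^2\le(1-\theta)|\bar x|^2+\theta|\bar z^+|^2 .
\]
Also $\bar x^+-\bar y=\theta(\bar z^+-\bar z)$ and $L\theta^2\le\mu/4$. Hence $f=h+\frac\mu2|\cdot|^2$ satisfies
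\begin{equation}\label{eq:one}
f(\bar x^+)\le(1-\theta)f(\bar x)+\theta\langle\bar p,\bar z^+\rangle+\frac{\mu\theta}2|\bar z^+|^2+\frac\mu8|\bar z^+-\bar z|^2+\frac L2D^2-\frac\theta{2L}\|P\|^2 .
\end{equation}

\emph{Distance.} Averaging~\eqref{eq:Z} gives $\theta(\bar p+\bar\nu)=\frac\mu4(\bar z-\bar z^+)-\mu\theta\bar z^+$. Take the inner product with $\bar z^+$ and use $2\langle a-b,b\rangle=|a|^2-|b|^2-|a-b|^2$ to obtain
\begin{equation}\label{eq:two}
\frac{\mu(1+4\theta)}8|\bar z^+|^2=\frac\mu8|\bar z|^2-\theta\langle\bar p+\bar\nu,\bar z^+\rangle-\frac{\mu\theta}2|\bar z^+|^2-\frac\mu8|\bar z^+-\bar z|^2 .
\end{equation}

\emph{Disagreement.} Apply~\eqref{eq:rho} to the update of $X$ and then to~\eqref{eq:Z}. As $\rho\le1$,
\[
D^+\le\rho\|\Pi X\|+2\theta\|\Pi Z^+\|\le2\rho\bigl(D+\gamma\|P\|+\gamma\|N\|\bigr).
\]
We have $12\rho^2\le1/(5\sqrt\kappa)$, $L\gamma\le\frac13$ and $(L\gamma)^2\le\sqrt{L\gamma}=2\theta\sqrt\kappa$. Therefore
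\begin{equation}\label{eq:three}
L(D^+)^2\le12\rho^2L\bigl(D^2+\gamma^2\|P\|^2+\gamma^2\|N\|^2\bigr)\le\frac L5D^2+\frac\theta{2L}\|P\|^2+4\gamma\rho^2\|N\|^2 .
\end{equation}

Now add~\eqref{eq:one}, \eqref{eq:two} and~\eqref{eq:three}. Every term containing $P$ or $\bar p$ cancels, and we are left with
\[
\Phi^+\le(1-\theta)f(\bar x)+\frac\mu8|\bar z|^2+\frac7{10}LD^2-\theta\langle\bar\nu,\bar z^+\rangle+4\gamma\rho^2\|N\|^2 .
\]
Since $\theta\le1/\sqrt{12}<\frac3{10}$, we have $1\le(1-\theta)(1+4\theta)$ and $\frac7{10}\le1-\theta$. So the first three terms sum to at most $(1-\theta)\Phi$. By~\eqref{eq:Z}, $\theta\bar z^+$ is a fixed vector minus $\frac\gamma{1+4\theta}\bar\nu$, so the fourth term has expectation $\frac\gamma{1+4\theta}\E|\bar\nu|^2$. The lemma now follows from~\eqref{eq:N}.
\end{proof}

\begin{lemma}[\textsc{Gossip lemma}]\label{lem:gossip}
Under Assumption~\ref{ass:mixing} and~\eqref{eq:R}, we have $\rho^2\le3/\Lambda$ and $R\rho^2\le450/\Lambda$.
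\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gossip}]
If $\beta=0$, then $M=J$ and $\rho=0$. Otherwise let $q=\sqrt\eta\in(0,1)$, so that $(1+\eta)\beta=2q$. On an eigenvector of $W$ orthogonal to $\one$, with eigenvalue $\lambda\in[-\beta,\beta]$, the recursion~\eqref{eq:fga} becomes $a_{r+1}=(1+\eta)\lambda a_r-\eta a_{r-1}$ with $a_{-1}=a_0=1$. Its discriminant is nonpositive, so its characteristic roots are conjugates $w,w^*$ of modulus $q$. Then
\[
a_{r+1}-wa_r=w^*(a_r-wa_{r-1})=(w^*)^{r+1}(1-w),
\]
so $|a_{r+1}|\le q|a_r|+2q^{r+1}$. By induction, $\rho\le(1+2R)q^R\le3Rq^R$.

Write $q=e^{-s}$. Then $\beta=1/\cosh s\ge e^{-s^2/2}\ge1-s^2/2$, so $s\ge1.4\sqrt{1-\beta}$. Put $u=R\sqrt{1-\beta}$. By~\eqref{eq:R} we have $e^u\ge\Lambda$, and hence $u\ge6$ and $R\le ue^{u/2}$. From $\rho^2\le9R^2e^{-2.8u}$ we get
\[
\Lambda\rho^2\le9u^2e^{-0.8u}\le3,\qquad\Lambda R\rho^2\le9u^3e^{-0.3u}\le450,
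\]
because on $[6,\infty)$ these two functions are largest at $u=6$ and $u=10$, respectively.
\end{proof}

It remains to iterate Lemma~\ref{lem:contraction} and insert the stepsize.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta=\epsilon/(L\Delta_x)$. Since $f(x^{(0)})\le L\Delta_x/2$, no iteration is needed if $\delta\ge\frac12$. Assume $\delta<\frac12$.

By Lemma~\ref{lem:gossip} and the definition of $\Lambda$,
\[
\rho^2\le\frac1{200\kappa},\qquad\rho^2\le\frac3n,\qquad\rho^2L\Delta_f^\star\le\frac{450\sigma^2}{nR}.
\]
Thus Lemma~\ref{lem:contraction} applies, and its bracket is at most $c\sigma^2/(nR)$ with $c=3613$. Let $\phi_k$ be the expected potential after $k$ iterations. Conditioning on the past and using $\gamma=4\theta^2/\mu$, we find
\begin{equation}\label{eq:rec}
\phi_{k+1}\le(1-\theta)\phi_k+b\theta^2,\qquad b=\frac{4c\sigma^2}{\mu nR}.
\end{equation}
Initially $D=0$, so $\phi_0\le L\Delta_x$. Hence $\E f(\bar x^{(K)})\le\phi_K\le e^{-\theta K}L\Delta_x+b\theta$. For $A\ge3$, the stepsize~\eqref{eq:gamma} corresponds to $\theta=\min\{1/\sqrt{12\kappa},\,2(\log A)/K\}$. Since $b/K=4cL\Delta_x/A$,
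\[
\frac{\E f(\bar x^{(K)})}{L\Delta_x}\le e^{-K/\sqrt{12\kappa}}+\frac1{A^2}+8c\,\frac{\log A}A\le e^{-K/\sqrt{12\kappa}}+9c\,\frac{\log A}A .
\]
The first term on the right is at most $\delta^2\le\delta/2$ when $K\ge2\sqrt{12\kappa}\log(1/\delta)$. For the second, $(\log A)/A$ decreases on $[3,\infty)$. So if $A\ge C_1\delta^{-1}\log(1/\delta)$ with $C_1\ge3$, then
\[
\frac{\log A}A\le\delta\,\frac{\log C_1+2\log(1/\delta)}{C_1\log(1/\delta)}\le\delta\,\frac{2\log C_1+2}{C_1},
\]
which is at most $\delta/(18c)$ for a large absolute constant $C_1$. By the definition of $A$, accuracy $\epsilon$ is therefore reached for every budget
\[
T=KR\ge\max\left\{\frac{C_1\sigma^2}{\mu n\epsilon},\ 2R\sqrt{12\kappa}\right\}\log\frac1\delta .
\]
The right side exceeds $R$, so rounding it up to a multiple of $R$ at most doubles it. This proves~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:decreasing}]
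Define $\phi_k$ using $\theta=\theta_k$ in the potential. The potential of a fixed state is nondecreasing in $\theta$, and $\theta_{k+1}\le\theta_k$, so~\eqref{eq:rec} holds with $\theta_k$ in place of $\theta$. Since $\theta_{k+1}\ge\theta_k-\theta_k^2/2$, it follows that
\[
\phi_{k+1}-2b\theta_{k+1}\le(1-\theta_k)(\phi_k-2b\theta_k).
\]
Thus $\phi_{2K}\le e^{-K/\sqrt{12\kappa}}L\Delta_x+16c\sigma^2/(\mu nKR)$. Making each term at most $\epsilon/2$ gives the claim.
\end{proof}

\end{document}
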